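# The Price of Efficiency in Query Learning of Threshold Functions

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

We study how the running time of an exact learner limits the number of queries it can get by with. The target is a linear threshold function

$$x\mapsto \mathbf 1[w_0+w_1x_1+\dots+w_nx_n\ge 0]$$

with unknown real weights, and the learner must label every $x\in\{0,1\}^n$ correctly.

**Query Complexity.** Singletons are threshold functions, so a learner that queries only Boolean points needs exponentially many queries. Polynomially many suffice if it may probe the underlying halfspace elsewhere. Kane, Lovett, Moran and Zhang (2017) showed that $O(n^2\log n)$ labels and *comparisons* are enough, where a comparison asks which of two Boolean points has the larger weighted sum. Counting gives a lower bound of $\Omega(n^2)$. We know of no better upper bound even for membership queries at arbitrary points, where the general method of Hopkins et al. (2020) also loses logarithmic factors.

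**Computational Hardness.** Servedio and Gortler (2004) and Bhattamishra (2026) constructed classes that have polynomial query complexity and no efficient learner. Bhattamishra asks whether computation is ever the bottleneck for a class of independent interest. For threshold functions, Kane et al. (2017, Sec. 1.4.4) leave open whether learning from comparisons is possible in polynomial time, and whether $O(n^2)$ comparisons suffice.

**Result.** Under the Learning with Errors (LWE) assumption, we determine the exponent of the query complexity of threshold functions for every time bound from polynomial to exponential.

**Theorem 1.1.** *The following hold for exactly learning threshold functions on $\{0,1\}^n$ from membership queries to the underlying halfspace.*

1. *With unbounded time, $\Theta(n^2)$ queries are necessary and sufficient.*
2. *In polynomial time, $O(n^3)$ queries suffice. For each $0<\alpha<1$, $n^{3-\alpha+o(1)}$ queries suffice in time $2^{n^\alpha}\mathrm{poly}(n)$.*
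3. *Under Assumption 2.1 (LWE with subexponential modulus), none of the exponents in part 2 can be lowered. In particular, no polynomial-time learner uses $O(n^{3-\varepsilon})$ queries, for any $\varepsilon>0$.*
4. *Unless $\mathrm{NP}\subseteq\mathrm{RP}$, there is no polynomial-time learner from labels and comparisons. The same holds whenever the coordinates of each query take a bounded number of distinct values.*

The lower bounds allow randomised learners and arbitrary hypotheses. Part 4 answers the first question of Kane et al. Part 1 attains the bound in their second question using *scaled* comparisons; for plain comparisons that question remains open. Part 1 also gives linear decision trees of depth $O(n^2)$ for Subset Sum, matching the lower bound of Dobkin and Lipton (1978).

**Approach.** For part 1 we use the sample-and-infer scheme of Kane et al. (2017) with the scaled comparisons of Kane, Lovett and Moran (2018). Approximate ratios allow samples of size $O(n)$. We acquire these ratios by the weighted search of Fredman (1976), charging all rounds to a single version space.

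Part 2 uses lattice reduction, in the spirit of Frank and Tardos (1987) and Håstad et al. (1989). Implemented directly, Frank–Tardos rounding reads $O(n^2)$ bits of each weight in each of $n$ stages. A determinant argument lets us read that many bits in total.

For part 3 we hide a Boolean point extremely close to the target hyperplane. A learner that makes few queries leaves a large convex set of weights undecided. If it cannot notice the hidden point, this set gives that point both labels about equally often.

Part 4 uses the active/null coupling of Bhattamishra (2026), with both concepts realised as threshold functions.

## 2 Background and Preliminaries

### 2.1 Exact learning of threshold functions

Put $d=n+1$ and $H_n=\{1\}\times\{0,1\}^n$, with coordinates numbered $0,\dots,n$. A vector $w\in\mathbb R^d$ defines the oracle

$$\mathrm{MQ}_w(z)=\mathbf 1[w\cdot z\ge 0],\qquad z\in\mathbb Z^d .$$

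The target concept $c_w$ is its restriction to $H_n$. Rational queries are made by clearing denominators. Querying $z$ and $-z$ reveals $\operatorname{sign}(w\cdot z)\in\{-1,0,1\}$, so we use sign queries freely.

An *exact learner* outputs, for every $w$ and with probability at least $2/3$, a hypothesis equal to $c_w$ on $H_n$. Its time and query bounds are worst-case functions of $n$, and it writes queries in binary. Logarithms are to base 2.

For $h,h'\in H_n$, a *label* query is $h$, a *comparison* is $h-h'$, and a *scaled comparison* is any linear combination of $h$ and $h'$. A query is *$K$-level* if its coordinates take at most $K$ distinct values. All three kinds are 4-level.

### 2.2 Cryptographic background: lattices and LWE

Write $L^*$ for the dual of a lattice $L$, and $\lambda_1(L)$ for the length of its shortest nonzero vector. We use two standard facts.

- A lattice of rank $j$ has $\det L\ge(\lambda_1(L)/\sqrt j)^j$ (Minkowski's theorem).
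- If $L'$ is the intersection of $L$ with a subspace, the vectors of $L^*$ orthogonal to $L'$ form a lattice of determinant $\det L'/\det L$.

Here the zero lattice has determinant 1. If $L$ has rank at most $d$ and the rank of $L'$ is smaller by $j$, these facts give

$$\det L'\ \ge\ \det L\cdot\big(\lambda_1(L^*)/\sqrt d\big)^j. \tag{1}$$

A *$\gamma$-SVP algorithm* finds a nonzero lattice vector of length at most $\gamma\lambda_1$. In rank at most $d$, one can achieve $\gamma=2^{d/2}$ in polynomial time (Lenstra, Lenstra and Lovász, 1982). For $2\le b\le d$, one can achieve $\gamma=b^{O(d/b)}$ in time $b^{O(b)}$ times a polynomial (Schnorr, 1987).

We use LWE (Regev, 2009) in its short-secret form (Applebaum et al., 2009). Let $A\in\mathbb Z_M^{k\times k}$ be uniform. Let $s,e\in\mathbb Z^k$ have independent discrete Gaussian entries of width $k$, truncated to $[-k^2,k^2]$. The problem is to distinguish $(A,\,As+e \bmod M)$ from $(A,t)$ with $t$ uniform.

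**Assumption 2.1.** Let $\alpha\ge0$ and $\beta>0$ be constants with $\alpha+\beta<1$, and let $M=2^{\lceil k^\beta\rceil}$. No randomised algorithm running in time $2^{k^\alpha}\mathrm{poly}(k)$ solves LWE with constant advantage for all large $k$.

This says that the known trade-off for lattice reduction cannot be polynomially improved in the exponent. For polynomial-time learners we need only the case $\alpha=0$.

## 3 The Cost of Learning Threshold Functions

We first prove the two upper bounds, and then the two hardness results.

### 3.1 Optimal Query Complexity

**Theorem 3.1.** *Let $H\subseteq\{-1,0,1\}^d$ with $|H|\ge d\ge2$. There is a deterministic algorithm that, for every $w\in\mathbb R^d$, finds $\operatorname{sign}(w\cdot h)$ for all $h\in H$ using $O(d\log|H|)$ scaled comparisons of points of $H$.*

Set $s=8d$, $D=d!$ and $\rho=1+1/(64d^2)$. Let $\Lambda=\{1,\rho,\dots,\rho^J\}$, where $J$ is least with $\rho^J\ge 8dD^2$. Then $J=\mathrm{poly}(d)$.

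The *profile* of $w$ on a sequence $S\in H^s$ consists of:

- the signs of $w\cdot h$ for $h\in S$;
- the order, with ties, of the values $|w\cdot h|$;
- for each two consecutive distinct nonzero values, how the ratio of the larger to the smaller compares with every element of $\Lambda$.

For a linearly independent set $S_0\subseteq H$, define

$$I_w(S_0)=\Big\{h\in H:\ h=\sum_{b\in S_0}a_b\,b\ \text{ with }\ |a_b\,(w\cdot b)|\le|w\cdot h|\ \text{ for all } b\in S_0\Big\}.$$

**Lemma 3.2.** *Let $S\in H^s$.*

*(a) Some linearly independent $S_0\subseteq S$ satisfies $S\subseteq I_w(S_0)$.*

*(b) If $S_0\subseteq S$ is linearly independent and $w'$ has the same profile on $S$ as $w$, then $w$ and $w'$ give the same signs on $I_w(S_0)$.*

*Proof.* (a) Choose a basis for the span of the points of $S$ with $w\cdot h=0$, from among those points. Work in $\operatorname{span}S$ modulo this span. Among the other points, choose a set whose normalised vectors $h/|w\cdot h|$ form a basis with the largest absolute determinant. Let $S_0$ be the union of the two sets. By Cramer's rule, every normalised point has coefficients of absolute value at most 1 on the second set, which is the required inequality. For the first set, and for points with $w\cdot h=0$, the left side of the inequality is zero.

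(b) Let $h=\sum a_b b\in I_w(S_0)$. Put $t_b=a_b(w\cdot b)$ and $t'_b=a_b(w'\cdot b)$. These have the same sign, so we may assume that some $t_b$ is nonzero. Then $w\cdot h\neq0$. Each nonzero $a_b$ is a ratio of two integer minors, so $1/D\le|a_b|\le D$.

Split the sorted nonzero values on $S$ into groups, cutting wherever a consecutive ratio exceeds $\rho^J$. Take $b^\star$ with $t_{b^\star}\ne0$ in the highest possible group. Multiply $w'$ by a positive number so that $t'_{b^\star}=t_{b^\star}$.

For $b$ in the same group as $b^\star$, the ratio $(w'\cdot b)/(w\cdot b)$ lies in $[\rho^{-s},\rho^s]$. Hence

$$|t'_b-t_b|\le \frac{|t_b|}{4d}\le\frac{|w\cdot h|}{4d}.$$

For $b$ in a lower group, both $|t_b|$ and $|t'_b|$ are at most $D^2|t_{b^\star}|/\rho^J\le|w\cdot h|/(8d)$. All other terms vanish. There are at most $d$ terms, so $|w'\cdot h-w\cdot h|\le|w\cdot h|/4$. □

*Proof of Theorem 3.1.* The algorithm uses only the queries $h$ and $\pm h\pm\lambda h'$ with $h,h'\in H$ and $\lambda\in\Lambda$. There are $N=O(|H|^2J)$ of these. The *type* of $w$ is its vector of signs on all of them. An arrangement of $N$ hyperplanes in $\mathbb R^d$ has at most $(2N+1)^d$ faces, so there are $2^{O(d\log|H|)}$ types. A type *survives* if it agrees with all answers so far. The true type always survives.

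*Learning a profile.* Query the signs on $S$, sort the absolute values by insertion, and then locate each consecutive ratio among the elements of $\Lambda$. This takes at most $2s$ searches. Each search looks for a position in an ordered list, either an entry or a gap, and the type determines this position.

In a search, pick a position with at most half of the surviving types strictly on each side. Two sign queries tell whether the true position is below it, equal to it, or above it. Such a step either ends the search or at least halves the number of survivors. So each profile costs $O(d)$ queries, apart from halving steps, and there are $O(d\log|H|)$ halving steps *in the entire execution*.

*Choosing the sample.* Let $U$ be the set of points of $H$ on whose sign the survivors disagree. The algorithm stops when $U$ is empty. Call a profile on $S$ *bad* if it determines the signs of fewer than half of the points of $U$.

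Fix $w$ and draw $S$ uniformly from $U^s$. Suppose the profile is bad. By Lemma 3.2, some set $S_0$ of at most $d$ entries has the property that $I_w(S_0)$ covers less than half of $U$, yet contains all the other entries. A union bound over the positions of $S_0$, as for sample compression (Littlestone and Warmuth, 1986), bounds the probability of this by

$$\sum_{j\le d}\binom{8d}{j}2^{-(8d-j)}\le(8e)^d\,2^{-7d}\le2^{-d}.$$

By averaging, some $S$ gives a bad profile for at most a $2^{-d}$ fraction of the surviving types. In each round, the algorithm chooses such an $S$ and learns the true profile. If the profile is not bad, $U$ is at least halved. If it is bad, the number of survivors drops by a factor of at least $2^d$. There are therefore $O(\log|H|)$ rounds and $O(d\log|H|)$ queries. □

Taking $H=H_n$ gives $O(n^2)$ queries. Conversely, there are $2^{\Theta(n^2)}$ threshold functions (see Kane et al., 2017), while a learner with $q$ queries and fixed coins has at most $2^q$ outputs. This proves part 1 of Theorem 1.1.

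**Remark.** Theorem 3.1 gives linear decision trees of depth $O(n^2)$ for Subset Sum and, for fixed $k$, $O(n\log n)$ for $k$-SUM. Both save a factor of $\log n$ over Kane, Lovett and Moran (2019).

### 3.2 Learning with Lattice Reduction

**Theorem 3.3.** *Given a $\gamma$-SVP algorithm for rank at most $d$, where $1\le\gamma\le2^d$, one can exactly learn threshold functions with $O(d^2\log(\gamma d))$ queries. The learner makes polynomially many calls to the algorithm and otherwise runs in deterministic polynomial time.*

*Proof.* The learner maintains a lattice $L\subseteq\mathbb Z^d$ containing every point of $H_n$ whose label is still unknown. Let $P$ be the orthogonal projection onto the span of $L$. The learner also maintains a rational vector $g$ with $w\cdot g>0$. This defines the unknown vector

$$y=\frac{Pw}{w\cdot g}.$$

A sign query at $Pe_i-tg$ compares $y_i$ with a rational number $t$. Using such queries, the learner keeps a vector $v\in\mathbb Z^d$ with $\|y-v\|_\infty\le1$. Let

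$$L_v=\{(x,\,v\cdot x):x\in L\}.$$

A *reset* finds the coordinate $i$ of $Pw$ with the largest absolute value, and its sign, using $O(d)$ queries. If $Pw=0$, then $w$ vanishes on $L$ and the learner stops. Otherwise it sets $g=\pm Pe_i/(10d)$, so that $\|y\|_\infty=10d$. It then finds $v$ by binary search with $O(d\log d)$ queries.

Start with $L=\mathbb Z^d$ and a reset. Then repeat the following steps.

1. Run the SVP algorithm on $L_v^*$. If it returns $p$ with $\|p\|<1/(2d)$, replace $L$ by $\{x\in L:p\cdot(x,v\cdot x)=0\}$ and repeat this step with the same $v$. Stop if $L=\{0\}$.
2. If $L$ changed, update $P$ and hence $y$. The new $y$ is within distance $\sqrt d$ of $Pv$, so recompute $v$ with $O(d\log d)$ queries. If now $\|v\|_\infty\le10d$, reset.
3. Halve $g$, which doubles $y$. Recompute $v$ with $O(d)$ queries.

*Correctness.* Suppose $h\in H_n$ leaves $L$ in step 1. Then $p\cdot(h,v\cdot h)$ is a nonzero integer, so $\|(h,v\cdot h)\|>2d$. Since $\|h\|^2=\|h\|_1\le d$, we have, for the vector $y$ at the start of the step,

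$$|v\cdot h|>d\ge|(v-y)\cdot h|.$$

Thus $w\cdot h$ has the sign of $v\cdot h$. When the learner stops, its transcript determines every label. It can output any weight vector consistent with the transcript, found by linear programming.

*A bound on the dual lattice.* We claim that at the start of every iteration

$$\lambda_1(L_v^*)\ge\frac1{\gamma\,\mathrm{poly}(d)}. \tag{2}$$

Initially this holds because $L=\mathbb Z^d$ and $\|v\|\le\mathrm{poly}(d)$. At the end of step 1 we have $\lambda_1(L_v^*)\ge1/(2d\gamma)$. For $x$ in the remaining lattice, steps 2 and 3 either double $y\cdot x$ or, after a reset, leave $|y\cdot x|\le20d^{3/2}\|x\|$. Since $\|v-y\|\le\sqrt d$, they increase $\|(x,v\cdot x)\|$ by at most a factor $\mathrm{poly}(d)$. Dual lengths shrink by at most the same factor, which proves (2).

*Counting iterations.* Consider

$$\psi=\log\Big(\det L\cdot\sqrt{1+\|y\|^2}\Big).$$

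We have $\det L_v=\det L\cdot\sqrt{1+\|Pv\|^2}$ and $\|Pv-y\|\le\sqrt d$. So $\psi$ is within $O(\log d)$ of $\log\det L_v$.

Initially $\psi\ge0$. By (2), and (1) with $L'=\{0\}$, we have $\psi=O(d\log(\gamma d))$ at the start of every iteration. If step 1 lowers the rank by $j\ge1$, then (1) and (2) show that $\psi$ falls by at most $O(j\log(\gamma d))$. A reset occurs only after such a drop in rank, and changes $\psi$ by $O(\log d)$. The total decrease of $\psi$ is therefore $O(d\log(\gamma d))$.

Step 3 always starts with $\|y\|\ge1$, so it raises $\psi$ by at least $1/2$. Hence there are $O(d\log(\gamma d))$ iterations. Each costs $O(d)$ queries, and at most $d$ of them cost a further $O(d\log d)$.

Finally, $\det L$ and $\|v\|$ are at most $2^{\mathrm{poly}(d)}$. Keeping the basis of $L$ LLL-reduced therefore keeps all bit lengths polynomial. □

The LLL algorithm gives $O(n^3)$ queries in polynomial time. Schnorr's algorithm with $b=\lceil n^\alpha/\log^2n\rceil$ gives $n^{3-\alpha+o(1)}$ queries in time $2^{n^\alpha}\mathrm{poly}(n)$. This proves part 2.

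### 3.3 Cryptographic Hardness of Learning with Fewer Queries

We now turn any learner with few queries into a distinguisher. The reduction itself uses no assumption.

An *$(m,B)$-knapsack distribution* is a distribution on pairs $(a,y)$. Here $a$ is an affine function on $\{0,1\}^m$ whose coefficients are rationals of $\mathrm{poly}(m,B)$ bits, $y\in\{0,1\}^m$, and $a(y)$ always lies in

$$G_B=2^{-B}\mathbb Z\cap[0,1).$$

A distinguisher receives $(a,\tau)$. In the *planted* case, $\tau=a(y)$. In the *null* case, $\tau$ is uniform on $G_B$ and independent of $a$.

**Theorem 3.4.** *Let $m$ be sufficiently large and $n=2m+\lceil\log(m+2)\rceil$. Suppose that an exact learner for threshold functions on $\{0,1\}^n$ makes at most $q$ queries and runs in time $T$. If*

$$B\ge\frac{2q}{m}+2\log m+30,$$

*then the planted and null cases of every $(m,B)$-knapsack distribution can be distinguished with advantage at least $1/4$ in time $\mathrm{poly}(T,m,B)$.*

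*Proof.* Put $\eta=2^{-B-1}$ and $\delta=100m\eta$. We first allow the distinguisher exact real arithmetic.

Given $(a,\tau)$, it draws independent uniform $u\in[0,1]^m$, $x\in\{0,1\}^m$ and $\xi\in[-\eta,\eta]$. It sets

$$F=u\cdot x+\tau+\xi,\qquad\theta=F-\lfloor F\rfloor .$$

It runs the learner, with fresh coins $r$, on the weight vector of the affine function

$$f(x',y',j)=u\cdot x'+a(y')-\theta-j+1 .$$

Here $x',y'\in\{0,1\}^m$, and $j$ is an integer written in the remaining $\lceil\log(m+2)\rceil$ bits.

Let $C$ be the set of all $u'\in[0,1]^m$ that would give the same answers in place of $u$, with $a,\theta,r$ held fixed. This is a convex set described by the transcript. For fixed $a,\theta,r$, the possible sets $C$ partition $[0,1]^m$ into at most $2^q$ parts. The distinguisher solves two linear programs and accepts if

$$\inf_{u'\in C}x\cdot u'<x\cdot u-\delta\qquad\text{and}\qquad\sup_{u'\in C}x\cdot u'>x\cdot u+\delta. \tag{3}$$

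*The null case.* Here $\tau+\xi$ is uniform modulo 1, so $\theta$ is independent of $(a,u,x,r)$. Condition on $a,\theta,r$. Then $u$ and $x$ are still independent and uniform. With probability at least $0.99$, the part containing $u$ satisfies

$$\operatorname{vol}C\ge2^{-q}/100.$$

Condition on such a part $C$. Call $z\in\{0,1\}^m$ *thin* if the range of $z\cdot u'$ over $C$ has length at most $\omega=200m\delta$. By the choice of $B$,

$$\omega=10^4m^22^{-B}\le2^{-2q/m-16}.$$

Suppose there were $\lceil m/2\rceil$ linearly independent thin vectors. Complete them with unit vectors to the rows of a nonsingular integer matrix. This matrix does not decrease volume, and it maps $C$ into a box of volume at most $\omega^{m/2}\le2^{-q-8m}$. This contradicts the bound on $\operatorname{vol}C$.

The thin vectors therefore lie in a subspace of dimension at most $m/2$. Such a subspace contains at most $2^{m/2}$ Boolean points, so $x$ is thin with probability at most $2^{-m/2}$.

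Fix an $x$ that is not thin, and let $W>\omega$ be the length of the range of $x\cdot u'$. Shrink the closure of $C$ by the factor $1-\delta/W$ towards a minimiser of $x\cdot u'$. The result lies in the closure and stays at least $\delta$ below the supremum. So the points within $\delta$ of the supremum have relative volume at most

$$1-(1-\delta/W)^m\le m\delta/W\le1/200.$$

The same holds for the infimum. Since $u$ is uniform on $C$, the distinguisher accepts with probability at least $0.98-2^{-m/2}\ge0.97$.

*The planted case.* Now $\tau=a(y)$. The integer $j^\star=\lfloor F\rfloor+1$ lies in $\{0,\dots,m+1\}$, so $(x,y,j^\star)$ is a Boolean input. With $c=F-a(y)$, we have

$$f(x,y,j^\star)=u\cdot x-c=-\xi .$$

Condition on $(a,y,x,r,F,C)$. This fixes the input $(x,y,j^\star)$ and the learner's hypothesis. The change of variables $(u,\xi)\mapsto(u,F)$ preserves volume, so $u$ is now uniform on

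$$\{u'\in C:|x\cdot u'-c|\le\eta\}.$$

Let $E$ be the event that $C$ contains both a point with $x\cdot u'\ge c+99m\eta$ and a point with $x\cdot u'\le c-99m\eta$. This event is determined by the conditioning, and (3) implies it.

Assume $E$ holds. Let $V(t)$ be the $(m-1)$-dimensional volume of the section $C\cap\{x\cdot u'=t\}$. Take $t,t'\in[c-\eta,c+\eta]$. Form the cone over the section at $t$ whose apex is the far point on the side of $t'$. This cone lies in $C$, so

$$V(t')\ge\Big(1-\frac{2\eta}{98m\eta}\Big)^{m-1}V(t)\ge\frac{48}{49}V(t).$$

Each sign of $x\cdot u-c$ thus has conditional probability at least $48/97>0.49$. So the hypothesis mislabels $(x,y,j^\star)$ with conditional probability at least $0.49$.

The target is independent of the learner's coins, so the learner fails with probability at most $1/3$. Therefore

$$\Pr[\text{accept}]\le\Pr[E]\le\frac{1/3}{0.49}<0.69 .$$

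The advantage is at least $0.28$.

*Finite precision.* Fix $a,\tau,x,r$. The outcome is determined by the signs of a list of affine functions of $(u,\xi)$. These functions decide $\lfloor F\rfloor$, the answers along all possible transcripts, and the feasibility and value of all basic solutions of the two linear programs. The list has $2^{\mathrm{poly}(T,m,B)}$ members, and by Cramer's rule their coefficients are rationals of $\mathrm{poly}(T,m,B)$ bits. By a union bound, rounding $u$ and $\xi$ to a sufficiently large polynomial number of bits changes none of these signs, except with probability $0.01$. The rounded distinguisher has the stated running time and advantage at least $0.26$. □

*Proof of Theorem 1.1, part 3.* We express LWE as a knapsack distribution. Represent the entries of $A$ and $t$ in $[0,M)$. In the planted case,

$$t=As+e-M\kappa$$

for an integer vector $\kappa$ with $\|\kappa\|_\infty\le3k^3$. Write each entry of $s,e,\kappa$ in binary, with a fixed offset. This gives a string $y$ of $m=\Theta(k\log k)$ bits. Define

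$$a(y)=\sum_{i=1}^kM^{-i}(As+e-M\kappa)_i,\qquad\tau=\sum_{i=1}^kM^{-i}t_i,\qquad B=k\log M .$$

The function $a$ is affine and is computed from $A$ alone. If $t$ is an LWE sample, then $\tau=a(y)$. If $t$ is uniform, then $\tau$ is uniform on $G_B$ and independent of $a$.

Suppose a learner runs in time $2^{n^\alpha}\mathrm{poly}(n)$ and makes $O(n^{3-\alpha-\varepsilon})$ queries, where $0\le\alpha<1$. We may assume $0<\varepsilon<1-\alpha$. Take $\beta=1-\alpha-\varepsilon/2$. Then

$$B\ge k^{2-\alpha-\varepsilon/2},\qquad q/m\le k^{2-\alpha-\varepsilon+o(1)},$$

so Theorem 3.4 applies for all large $k$. The distinguisher runs in polynomial time if $\alpha=0$, and in time $2^{k^{\alpha+\varepsilon/4}}$ otherwise. Both contradict Assumption 2.1. □

### 3.4 Hardness based on NP-complete problems

The learner of Section 3.2 uses queries with many different coordinate values. We show that this is unavoidable.

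**Theorem 3.5.** *Fix $K\ge2$. If threshold functions have a polynomial-time exact learner that makes only $K$-level queries, then $\mathrm{NP}\subseteq\mathrm{RP}$.*

We need a linear system for which any solution with few distinct values certifies satisfiability. The construction is related to the super-assignments of Dinur et al. (2003).

**Lemma 3.6.** *From a 3-CNF formula $\varphi$, one can compute in polynomial time an integer $n$ and a matrix $A$, with $n+1$ columns and entries in $\{-1,0,1\}$, such that:*

*(a) if $\varphi$ is satisfiable, then $Ah=0$ for some $h\in H_n$;*

*(b) if $Az=0$ for some $K$-level vector $z$ with $z_0\ne0$, then $\varphi$ is satisfiable.*

*Proof.* Besides $z_0$, introduce a coordinate $z_{S,E}$ for each set $S$ of at most $3K$ variables and each $E\subseteq\{0,1\}^S$. Write $z_{S,\sigma}$ for $z_{S,\{\sigma\}}$. Impose the equations

- $z_{S,E}=\sum_{\sigma\in E}z_{S,\sigma}$, and $z_{S,\{0,1\}^S}=z_0$;
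- $z_{S,\sigma}=\sum_{\sigma'\text{ extends }\sigma}z_{S',\sigma'}$ whenever $S\subsetneq S'$;
- $z_{S,\sigma}=0$ if $\sigma$ falsifies a clause whose variables all lie in $S$.

For (a), take a satisfying assignment and let $h_{S,E}$ indicate whether its restriction to $S$ lies in $E$.

For (b), let $R_S=\{\sigma:z_{S,\sigma}\ne0\}$. Any $j$ nonzero reals have at least $j+1$ distinct subset sums: take zero, the partial sums of the positive ones, and the partial sums of the negative ones. All subset sums occur as coordinates of $z$, so $|R_S|\le K-1$. Also $|R_\emptyset|=1$, and for $S\subseteq S'$ every member of $R_S$ has an extension in $R_{S'}$.

Start with $S=\emptyset$. While adding at most three variables can increase $|R_S|$, add them. This happens at most $K-2$ times, so it ends with $|S|\le3K-6$. Now, whenever $S'$ adds at most three variables to $S$, each member of $R_S$ has exactly one extension in $R_{S'}$.

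Fix $\sigma\in R_S$. Give each variable $i$ its value in the unique extension of $\sigma$ in $R_{S\cup\{i\}}$. Consider a clause, and let $S'$ be $S$ together with its variables. For each variable $i$ of the clause, the chosen member of $R_{S\cup\{i\}}$ extends to a member of $R_{S'}$. That member must be the unique extension $\sigma'$ of $\sigma$. So our assignment agrees with $\sigma'$ on the clause, and $\sigma'$ satisfies the clause because $z_{S',\sigma'}\ne0$. □

*Proof of Theorem 3.5.* Given $\varphi$, compute $A$, with rows $A_1,A_2,\dots$. The entries of the learner's queries have absolute value at most $2^T$, for a known polynomial $T=T(n)$. Put $\Gamma=4d\,2^T$ and

$$w^{\mathrm{act}}=\sum_{i\ge1}\Gamma^iA_i,\qquad w^{\mathrm{nul}}=w^{\mathrm{act}}-e_0 .$$

Consider a query $z$. Each $A_i\cdot z$ is an integer of absolute value at most $\Gamma/4$. If $Az\ne0$, the last nonzero term dominates, so $|w^{\mathrm{act}}\cdot z|\ge\Gamma/2>|z_0|$ and the two oracles agree. They also agree if $z_0=0$. Thus they can differ only on queries with $Az=0$ and $z_0\ne0$.

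Run the learner on $w^{\mathrm{act}}$, and accept if it makes a $K$-level query of this kind. By Lemma 3.6(b), an unsatisfiable formula is never accepted.

If $\varphi$ is satisfiable, the two concepts differ at the point $h$ of Lemma 3.6(a). Run the learner on both targets with the same coins. With probability at least $1/3$ both outputs are correct. The two transcripts then differ, so the first run makes a query on which the oracles disagree, and we accept. Independent repetition puts 3-SAT in RP. □

This proves part 4 of Theorem 1.1.

**Remark.** For labels and comparisons one can take $\Gamma=4d$, independently of the learner. Hardness then holds even if the running time may depend polynomially on the bit length of the weights.

## 4 Discussion

For threshold functions, the cost of efficiency depends on the queries allowed. With scaled comparisons, $\Theta(n^2)$ queries carry all the necessary information, but choosing them is NP-hard. With arbitrary membership queries, efficient learning is possible, and under LWE it costs a factor of $n^{1\pm o(1)}$ more queries. For running times $T=2^{n^\alpha}$ with $0<\alpha<1$, the optimal exponents are summarised by $q\log T\approx n^3$.

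Neither hardness proof evaluates the learner's hypothesis. Both therefore apply to a learner that has unlimited time after its last query, so the difficulty lies entirely in deciding what to ask.

Two questions remain. We do not know whether $O(n^2)$ plain comparisons suffice, since the proof of Lemma 3.2 uses ratios. We also do not know whether a superquadratic lower bound for arbitrary membership queries follows from $\mathrm{NP}\not\subseteq\mathrm{RP}$ alone.
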